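# Halpern's Iteration for Right Bregman Strongly Nonexpansive Mappings: A Sharp Condition on the Anchor and an Extension to Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Halpern's iteration with anchor $u$ for finite families of right Bregman strongly nonexpansive self-mappings of a closed convex set $C$. The mappings have a common fixed point, and their asymptotic fixed points are fixed points. Let the space be reflexive, and let the kernel $f$ be Gâteaux differentiable and totally convex on bounded subsets of $C$. We prove strong convergence whenever $x\mapsto\langle\nabla f(x),x-u\rangle$ has the Kadec property on $C$. If $\nabla f$ is bounded on bounded sets, this property is equivalent to a uniform form of convergence for all such families. If in addition $C$ is the whole space, it is equivalent to plain strong convergence for all such families. For the standard kernel on $L^p[0,1]$, $1<p<\infty$, $p\neq2$, only $u=0$ qualifies, so a theorem of Zegeye and Shahzad needs an additional hypothesis. On the positive cone every anchor qualifies exactly when $p\le2$. The method also covers relative entropy in $L^1$, for anchors at finite divergence from the solution set. There it yields the reverse information projection onto a finite intersection of closed log-convex sets.

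## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, $C$ is a nonempty convex subset of $E$, and $\rightharpoonup$ denotes weak convergence. Let $f:E\to(-\infty,+\infty]$ be proper, convex, and lower semicontinuous, with Fenchel conjugate $f^*$. If $C\subset\operatorname{int}(\operatorname{dom}f)$ and $f$ is Gâteaux differentiable at the points of $C$, the *Bregman distance* [1] is
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad x,y\in C.\tag{1}$$
We say that $f$ is *totally convex on bounded subsets of $C$* if $D_f(x_k,y_k)\to0$ implies $\|x_k-y_k\|\to0$ for all bounded sequences $\{x_k\},\{y_k\}\subset C$. This is the sequential form of the usual notion (see [2]).

*Remark 1.* One of the most used distances of this type lies outside this setting. Let $\mu$ be a $\sigma$-finite measure and $\mathcal P\subset L^1(\mu)$ the set of probability densities. The *relative entropy* is
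$$\mathrm{KL}(x,y)=\int\Big(x\log\frac xy-x+y\Big)\,d\mu\in[0,+\infty],\qquad x,y\in\mathcal P.\tag{2}$$
The integrand equals $y$ where $x=0$, and $+\infty$ where $x>0=y$. In infinite dimensions $L^1(\mu)$ is not reflexive, and the domain of the entropy has empty interior.

For $T:C\to C$, let $F(T)$ be the set of fixed points. The set $\widehat F(T)$ of *asymptotic fixed points* consists of the weak limits in $C$ of sequences $\{x_k\}\subset C$ with $\|x_k-Tx_k\|\to0$. A mapping with $\widehat F(T)=F(T)\ne\emptyset$ is *right Bregman strongly nonexpansive* if
$$D_f(Tx,q)\le D_f(x,q),\qquad x\in C,\ q\in F(T),\tag{3}$$
and if $D_f(x_k,Tx_k)\to0$ whenever $\{x_k\}$ is bounded, $q\in F(T)$, and $D_f(x_k,q)-D_f(Tx_k,q)\to0$. Exchanging the arguments of $D_f$ gives the *left* class. Martín-Márquez, Reich, and Sabach [3, 4] developed the theory of the right class and related it to the left class through the conjugate $T^*=\nabla f\circ T\circ\nabla f^*$.

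For left Bregman strongly nonexpansive mappings, Suantai, Cho, and Cholamjiak [5] proved strong convergence of the following version of Halpern's method [6]:
$$x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(Tx_n)\big).\tag{4}$$
Pischke and Kohlenbach [7] obtained rates of metastability for schemes of this type and families of mappings. Both papers use a reflexive space and a kernel that is uniformly Fréchet differentiable on bounded sets. The recent hybrid method of Uba [8] has similar hypotheses and treats the entropy on a truncated finite-dimensional simplex.

For right Bregman strongly nonexpansive $T_1,\dots,T_N:C\to C$ with $\mathcal F:=\bigcap_iF(T_i)\neq\emptyset$, Zegeye and Shahzad [9] considered
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad T=T_N\circ\cdots\circ T_1,\tag{5}$$
where $u,x_1\in C$ and
$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{6}$$
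Their Theorem 11 asserts strong convergence to a point of $\mathcal F$. It assumes that $E$ is reflexive, $C$ is closed, $\widehat F(T_i)=F(T_i)$, and $f:E\to\mathbb R$ is a cofinite Legendre function that is bounded, uniformly Fréchet differentiable, and totally convex on bounded sets. The proof converts (5) into (4) and uses $\widehat F(T^*)=F(T^*)$. Since $\nabla f$ need not preserve weak convergence, this equality does not follow from the hypotheses. We show below that the conclusion can in fact fail.

This leads to the following question: *for which $f$, $C$, and $u$ does (5) converge for all such families, and are reflexivity and uniform smoothness needed?*

The purpose of this paper is to answer it. We say that $h:C\to\mathbb R$ has the *Kadec property on $C$* if $z_k\rightharpoonup z$ in $C$ and $\limsup_kh(z_k)\le h(z)$ together imply $\|z_k-z\|\to0$. The relevant function is
$$h_u(x)=\langle\nabla f(x),x-u\rangle.\tag{7}$$
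Let $E$ be reflexive, $C$ closed, and $f$ Gâteaux differentiable and totally convex on bounded subsets of $C$. Theorem 10 shows that the Kadec property of $h_u$ gives convergence, in a uniform sense, to the minimizer of $D_f(u,\cdot)$ over $\mathcal F$. It does not require cofiniteness, Fréchet differentiability, weak continuity of $\nabla f$, or convexity of $\nabla f(C)$. When $\nabla f$ is bounded on bounded sets, the Kadec property is also necessary for uniform convergence, and for plain convergence if $C=E$.

Sufficiency comes from Theorem 9, which is proved without conjugation and holds in arbitrary Banach spaces. In Section 4 we determine the anchors that work in $L^p$ and its positive cone, and we treat the relative entropy.

## 2. Preliminaries

From now on, $\{\alpha_n\}$ is a fixed sequence satisfying (6). For $D:C\times C\to[0,+\infty]$, $q\in C$, and $0\le r<\infty$, we call $B(q,r)=\{x\in C:D(x,q)\le r\}$ a *ball*.

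*Definition 2.* The function $D$ is an *admissible divergence* if the following hold.

(D1) $D(x,x)=0$, and for $x,y,q\in C$, $t\in(0,1)$, and $z=tx+(1-t)y$,
$$tD(x,q)+(1-t)D(y,q)=D(z,q)+tD(x,z)+(1-t)D(y,z).\tag{8}$$

(D2) Every ball is weakly compact, and each $D(x,\cdot)$ is norm lower semicontinuous on $C$.

(D3) If $\{x_k\}$ and $\{y_k\}$ lie in one ball and $D(x_k,y_k)\to0$, then $\|x_k-y_k\|\to0$.

Thus balls are bounded, $D(\cdot,q)$ is convex, and $D(x,y)=0$ only if $x=y$. For relative entropy, (8) is the well-known compensation identity (see Topsøe [10]).

We abbreviate our hypotheses on a kernel as follows.

**(B)** $E$ is reflexive, $C\subset\operatorname{int}(\operatorname{dom}f)$ is closed and convex, and $f$ is Gâteaux differentiable at the points of $C$ and totally convex on bounded subsets of $C$.

**Lemma 3.** *Under* (B), *$D_f$ is admissible.*

*Proof.* Identity (8) follows by expanding (1). On $C$, the function $f$ is continuous, and $\nabla f$ is locally bounded and norm-to-weak\* continuous (see [11]). Hence $D_f$ is norm continuous in each variable, and balls are closed and convex.

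Fix $q\in C$. By total convexity there is $c>0$ such that $D_f(y,q)\ge c$ for all $y\in C$ with $\|y-q\|=1$. By convexity, $D_f(x,q)\ge c\|x-q\|$ when $\|x-q\|\ge1$. So balls are bounded, and (D2) and (D3) follow from (B). □

**Lemma 4.** *On every nonempty closed convex set $C\subset\mathcal P$, the relative entropy is admissible and weakly lower semicontinuous in each variable.*

*Proof.* Identity (8) holds pointwise for the nonnegative integrand in (2). Pinsker's inequality $\|x-y\|_1^2\le2\,\mathrm{KL}(x,y)$ gives (D3). In each variable $\mathrm{KL}$ is convex and, by Fatou's lemma, norm lower semicontinuous. It is therefore weakly lower semicontinuous, and balls are weakly closed.

Let $M>e$. On $\{x>Mq\}$, the integrand of $\mathrm{KL}(x,q)$ is at least $(\log M-1)x$. Hence, for $x\in B(q,r)$ and measurable $A$,
$$\int_Ax\,d\mu\le M\int_Aq\,d\mu+\frac r{\log M-1}.$$
By the Dunford–Pettis theorem, $B(q,r)$ is weakly compact. □

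*Definition 5.* Let $D$ be admissible.

(i) A mapping $T:C\to C$ with $F(T)\neq\emptyset$ is *right $D$-strongly nonexpansive* if, for each $q\in F(T)$, we have $D(Tx,q)\le D(x,q)$ on $C$, and $D(x_k,Tx_k)\to0$ whenever $\sup_kD(x_k,q)<\infty$ and $D(x_k,q)-D(Tx_k,q)\to0$.

(ii) A sequence $\{z_k\}\subset C$ is *approximating* for $T_1,\dots,T_N$ if for each $i$ there are $v^i_k\in C$ with $\|v_k^i-z_k\|\to0$ and $\|v^i_k-T_iv^i_k\|\to0$.

(iii) The scheme (5) *converges uniformly* to $\bar u$ if for all $\varepsilon,r>0$ there is $L>0$ with the following property. Whenever (5) is started at any time $m$ from any $x_m\in B(\bar u,r)$, and $\sum_{j=m}^{n-1}\alpha_j\ge L$, we have $D(x_n,\bar u)\le\varepsilon$.

Under (B), balls are bounded, so right Bregman strongly nonexpansive mappings satisfy (i) with $D=D_f$. By (D3), uniform convergence gives both $D(x_n,\bar u)\to0$ and $\|x_n-\bar u\|\to0$ whenever $D(x_1,\bar u)<\infty$.

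The next lemma identifies the limit. For $D=D_f$, inequality (9) is the one describing the sunny retractions of [3], which are obtained there by projecting in $E^*$. Our proof stays in $C$.

**Lemma 6.** *Let $D$ be admissible and let $T_1,\dots,T_N$ be right $D$-strongly nonexpansive. Let $u\in C$ satisfy $D(u,q)<\infty$ for some $q\in\mathcal F$. Then there is $\bar u\in\mathcal F$ such that*
$$D(u,\bar u)+D(\bar u,q)\le D(u,q),\qquad q\in\mathcal F.\tag{9}$$
*In particular, $\bar u$ is the unique minimizer of $D(u,\cdot)$ over $\mathcal F$.*

*Proof.* Put $\mathcal F_u=\{q\in\mathcal F:D(u,q)<\infty\}$ and
$$\Phi(x)=\sup_{q\in\mathcal F_u}\big[D(x,q)-D(u,q)\big],\qquad x\in C.$$
This function is bounded below, and $\Phi(u)=0$. Its nonempty sublevel sets are intersections of balls, so they are weakly compact. Hence $\Phi$ has a minimizer $\bar u$.

If $x$ and $y$ are minimizers with midpoint $z$, then (8) gives $\Phi(z)+\frac12D(x,z)+\frac12D(y,z)\le\min\Phi$, so $x=y$. Since $\Phi(T_i\bar u)\le\Phi(\bar u)$ for each $i$, this uniqueness gives $\bar u\in\mathcal F$.

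Let $u_t=tu+(1-t)\bar u$ for $0<t<1$. By (8),
$$\Phi(u_t)+tD(u,u_t)\le(1-t)\Phi(\bar u).$$
As $\Phi(u_t)\ge\Phi(\bar u)$, we get $D(u,u_t)\le-\Phi(\bar u)$. Letting $t\downarrow0$ and using (D2), we obtain $D(u,\bar u)\le-\Phi(\bar u)$. This is (9) for $q\in\mathcal F_u$. For other $q$, (9) is trivial. □

The following lemma will turn prescribed sequences into orbits of (5).

**Lemma 7.** *Assume* (B), *and let $\nabla f$ be bounded on bounded subsets of $C$. Let $z\in C$, $a=D_f(\cdot,z)$, and $r>0$. Suppose that $\{b_j\},\{c_j\}\subset C$ satisfy*
$$b_j\rightharpoonup z,\qquad\|b_j-c_j\|\to0,\qquad a(b_j)>a(c_j)\ge r,$$
*and that $c_j=c_l$ whenever $b_j=b_l$. Then there is a continuous right Bregman strongly nonexpansive $T:C\to C$ with $\widehat F(T)=F(T)=\{z\}$ and $Tb_j=c_j$ for all $j$.*

*Proof.* No subsequence of $\{b_j\}$ converges in norm, since its limit would be $z$ while $a(b_j)>r$. In particular, each value occurs finitely often, and we may delete repetitions.

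Put $\gamma_j=(a(b_j)-a(c_j))/2$. Choose $0<\rho_j<\min\{1/j,\frac13\inf_{l\ne j}\|b_l-b_j\|\}$ so small that $a\ge a(c_j)+\gamma_j$ on $U_j=\{x\in C:\|x-b_j\|\le\rho_j\}$. The sets $U_j$ are disjoint, form a locally finite family, and do not contain $z$. Define
$$Tx=z+\sum_j\theta_j(x)(c_j-z),\qquad\theta_j(x)=\max\{0,\,1-\|x-b_j\|/\rho_j\}.$$
Then $T$ is a continuous self-mapping of $C$, with $Tb_j=c_j$ and $T=z$ outside $\bigcup_jU_j$. For $x\in U_j$, convexity gives $a(Tx)\le\theta_j(x)a(c_j)$, so
$$a(x)-a(Tx)\ge\gamma_j+(1-\theta_j(x))\,r.\tag{10}$$
Hence $a(Tx)\le a(x)$ on $C$, and $F(T)=\{z\}$.

Let $\{x_k\}$ be bounded with $a(x_k)-a(Tx_k)\to0$. We claim that $\|x_k-Tx_k\|\to0$ and $x_k\rightharpoonup z$. Along terms outside $\bigcup_jU_j$ we have $a(x_k)\to0$, so $x_k\to z=Tx_k$. Along terms $x_k\in U_{j_k}$, (10) forces $j_k\to\infty$ and $\theta_{j_k}(x_k)\to1$. Then $\|x_k-b_{j_k}\|\to0$ and $\|Tx_k-c_{j_k}\|\to0$, and the claim follows.

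Since $\nabla f$ is bounded on bounded sets, the claim gives $D_f(x_k,Tx_k)\to0$. For the same reason, $a$ is Lipschitz on bounded subsets of $C$. So the claim applies to every weakly convergent sequence with $\|x_k-Tx_k\|\to0$, and $\widehat F(T)=\{z\}$. □

A set $K\subset\mathcal P$ is *log-convex* if it contains $x^ty^{1-t}/\int x^ty^{1-t}d\mu$ whenever $x,y\in K$, $0<t<1$, and the integral is positive. Write $\mathrm{KL}(x,K)=\inf_{q\in K}\mathrm{KL}(x,q)$.

**Lemma 8** (Csiszár and Matúš [12, Theorem 1]). *Let $K\subset\mathcal P$ be log-convex, and let $x\in\mathcal P$ satisfy $\mathrm{KL}(x,K)<\infty$. There is a unique $P_Kx\in\mathcal P$ such that*
$$\mathrm{KL}(x,K)+\mathrm{KL}(P_Kx,q)\le\mathrm{KL}(x,q),\qquad q\in K.\tag{11}$$

By Pinsker's inequality, minimizing sequences in $K$ converge to $P_Kx$ in norm. So if $K$ is norm closed, then $P_Kx\in K$ and $\mathrm{KL}(x,P_Kx)=\mathrm{KL}(x,K)$. The point $P_Kx$ is the *reverse information projection* of $x$ onto $K$.

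## 3. Main Results

**Theorem 9.** *Let $C$ be a convex subset of a real Banach space, $D$ an admissible divergence on $C$, and $T_1,\dots,T_N:C\to C$ right $D$-strongly nonexpansive. Let $u\in C$ satisfy $D(u,q)<\infty$ for some $q\in\mathcal F$. Let $\bar u$ be as in Lemma 6, and put $d=D(u,\bar u)$. Assume the following condition.*

(H) *Every approximating sequence $\{z_k\}$ with*
$$\limsup_{k\to\infty}\big[D(u,z_k)+D(z_k,\bar u)\big]\le d\tag{12}$$
*satisfies $\liminf_kD(z_k,\bar u)=0$.*

*Then (5) converges uniformly to $\bar u$.*

*Proof.* Fix $\varepsilon>0$ and, without loss of generality, $r\ge d$. For $x\in C$, $\alpha\in(0,1)$, and $z=\alpha u+(1-\alpha)Tx$, identity (8) gives
$$D(z,\bar u)+\alpha D(u,z)\le\alpha d+(1-\alpha)D(Tx,\bar u).\tag{13}$$
In particular, $z\in B(\bar u,r)$ whenever $x\in B(\bar u,r)$. We claim that there is $\delta\in(0,1)$ such that
$$D\big(\alpha u+(1-\alpha)Tx,\bar u\big)\le\max\{\varepsilon,\ D(x,\bar u)-\delta\alpha\}\tag{14}$$
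for all $x\in B(\bar u,r)$ and $0<\alpha\le\delta$. As in Maingé's technique [13], it is enough to examine steps at which the divergence almost fails to decrease.

Suppose the claim is false. Then there are $\delta_k\to0$, $\beta_k\in(0,\delta_k]$, and $v_k\in B(\bar u,r)$ such that $z_k=\beta_ku+(1-\beta_k)Tv_k$ satisfies
$$D(z_k,\bar u)>\varepsilon,\qquad D(z_k,\bar u)>D(v_k,\bar u)-\delta_k\beta_k.\tag{15}$$
Put $\Delta_k=D(v_k,\bar u)-D(Tv_k,\bar u)\ge0$. By (15), $D(Tv_k,\bar u)\le D(z_k,\bar u)+\delta_k\beta_k-\Delta_k$. Inserting this in (13), we obtain
$$\beta_k\big[D(u,z_k)+D(z_k,\bar u)\big]+(1-\beta_k)\Delta_k\le\beta_k(d+\delta_k).$$
Thus (12) holds and $\Delta_k\to0$.

Set $v_k^1=v_k$ and $v_k^{i+1}=T_iv_k^i$. These points lie in $B(\bar u,r)$. The nonnegative numbers $D(v_k^i,\bar u)-D(T_iv_k^i,\bar u)$, $1\le i\le N$, add up to $\Delta_k$, so each tends to zero. By Definition 5(i) and (D3), $\|v_k^i-T_iv_k^i\|\to0$ for every $i$. Also $\|z_k-Tv_k\|=\beta_k\|u-Tv_k\|\to0$. Hence $\{z_k\}$ is approximating, and (H) contradicts (15). This proves (14).

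Choose $M$ such that $\alpha_n\le\delta$ for $n\ge M$. Let $x_m\in B(\bar u,r)$ and $m'=\max\{m,M\}$. By (14) and induction,
$$D(x_n,\bar u)\le\max\Big\{\varepsilon,\ r-\delta\sum_{j=m'}^{n-1}\alpha_j\Big\},\qquad n\ge m'.$$
Definition 5(iii) therefore holds with $L=M+r/\delta$. □

For Bregman distances we obtain the following characterization.

**Theorem 10.** *Assume* (B) *and let $u\in C$. Consider the following statements.*

(a) *The function $h_u$ in (7) has the Kadec property on $C$.*

(b) *For every finite family of right Bregman strongly nonexpansive $T_i:C\to C$ with $\widehat F(T_i)=F(T_i)$ and $\mathcal F\ne\emptyset$, the scheme (5) converges uniformly to the minimizer $\bar u$ of $D_f(u,\cdot)$ over $\mathcal F$. In particular, $x_n\to\bar u$ for every $x_1\in C$.*

(c) *For every continuous right Bregman strongly nonexpansive $T:C\to C$ such that $\widehat F(T)=F(T)$ is a singleton, the sequence (5) with $x_1=u$ has a strongly convergent subsequence.*

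*Then* (a)⇒(b)⇒(c).

*Suppose in addition that $\nabla f$ is bounded on bounded subsets of $C$. Then* (a)⇔(b). *Moreover,* (c) *fails if* (a) *is violated by a sequence $z_k\rightharpoonup z$ such that*
$$z+4(z_k-z)\in C\quad\text{for all }k.\tag{16}$$
*In particular, if also $C=E$, all three statements are equivalent.*

*Proof.* The implication (b)⇒(c) is clear. To prove (a)⇒(b), we verify (H). By (1),
$$g(x):=D_f(u,x)+D_f(x,\bar u)-d=h_u(x)-\langle\nabla f(\bar u),x-u\rangle.\tag{17}$$
An approximating sequence satisfying (12) is bounded, so we may assume that $z_k\rightharpoonup z\in C$. Then $z\in\bigcap_i\widehat F(T_i)=\mathcal F$, and hence $D_f(u,z)\ge d$. It follows that $\limsup_kg(z_k)\le0\le g(z)$. By (17), $\limsup_kh_u(z_k)\le h_u(z)$, so $z_k\to z$ by (a). Since $\liminf_kD_f(u,z_k)\ge D_f(u,z)\ge d$, (12) gives $D_f(z_k,\bar u)\to0$. Theorem 9 now yields (b).

For the rest of the proof, let $\nabla f$ be bounded on bounded subsets of $C$, and let $z_k\rightharpoonup z$ violate (a). Put $a=D_f(\cdot,z)$. This function is Lipschitz on bounded subsets of $C$.

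*Step 1.* We find $r>0$ and $v_k\in C$ such that $v_k\rightharpoonup z$, $a(v_k)$ decreases strictly to $r$, and
$$a\big(\alpha u+(1-\alpha)v_k\big)>a(v_k),\qquad0<\alpha\le1.\tag{18}$$

Passing to a subsequence, we may assume that $\inf_k\|z_k-z\|>0$ and $a(z_k)\to r$. Total convexity gives $r>0$. No subsequence of $\{z_k\}$ converges in norm, so we may also assume that $\inf_k\|z_k-u\|>0$.

For $t\in[0,1]$, consider the convex function
$$\varphi_k(t):=a\big(z_k+t(u-z_k)\big)=a(z_k)+t\langle\nabla a(z_k),u-z_k\rangle+D_f\big(z_k+t(u-z_k),z_k\big).$$
The coefficient of $t$ equals $\langle\nabla f(z),z_k-u\rangle-h_u(z_k)$. Its lower limit is $h_u(z)-\limsup_kh_u(z_k)\ge0$. For fixed $t>0$, the last term has positive lower limit by total convexity. Thus $\liminf_k\varphi_k(t)>r=\lim_k\varphi_k(0)$.

Let $t_j=1/(j+8)$, and choose $k_1<k_2<\cdots$ with $\varphi_{k_j}(t_j)>\max\{r,\varphi_{k_j}(0)\}$. Put $v_j=z_{k_j}+t_j(u-z_{k_j})$. By convexity, $\varphi_{k_j}$ is strictly increasing on $[t_j,1]$, which gives (18). Also $v_j\rightharpoonup z$, $a(v_j)>r$, and $a(v_j)\to r$. A further subsequence makes $a(v_j)$ strictly decreasing.

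If (16) holds, then also
$$z+3(v_j-z)\in C.\tag{19}$$
Indeed, $3(v_j-z)=\frac34(1-t_j)\cdot4(z_{k_j}-z)+3t_j(u-z)$, and $\frac34(1-t_j)+3t_j\le1$.

*Step 2.* We show that (b) fails. Choose disjoint open intervals $J_k\ni a(v_k)$. Then choose integers $m_k<n_k<m_{k+1}$ such that
$$a\big(\alpha_nu+(1-\alpha_n)v_k\big)\in J_k\quad(n\ge m_k),\qquad\sum_{n=m_k+1}^{n_k}\alpha_n\ge k.$$
By (18), Lemma 7 applies to the pairs $(\alpha_nu+(1-\alpha_n)v_k,\ v_k)$ with $m_k\le n\le n_k$ and $k\ge1$. Let $T$ be the resulting mapping, for which $\bar u=z$.

Start (5) at time $m_k+1$ from the point $\alpha_{m_k}u+(1-\alpha_{m_k})v_k\in B(z,a(u))$. Then $x_{n+1}=\alpha_nu+(1-\alpha_n)v_k$ for $m_k\le n\le n_k$, so $a(x_{n_k+1})>r$. Since $k$ is arbitrary, the scheme does not converge uniformly.

*Step 3.* Assume (16) from now on. We join consecutive points $v_k$ by paths along which $a$ decreases strictly.

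Put $w_k=v_k-z$ and $\xi_k=\nabla a(v_k)$. We may assume that $\xi_k\rightharpoonup\xi$. For fixed $k$, both $\langle\xi_k,w_l\rangle$ and $\langle\xi_l-\xi,w_k\rangle$ tend to zero as $l\to\infty$. Also $\langle\xi,w_k\rangle\to0$. Passing to a subsequence, we can therefore arrange that
$$\eta_k:=|\langle\xi_k,w_{k+1}\rangle|+|\langle\xi_{k+1},w_k\rangle|\to0.$$

For $s\in[0,1]$, let $e_k(s)=3(1-s)w_k+3sw_{k+1}$. By (19), $z+e_k(s)\in C$. Convexity and $a(z)=0$ give $\langle\xi_k,w_k\rangle\ge a(v_k)>r$. For $s\le\frac12$, the gradient inequality at $v_k$ yields
$$a(z+e_k(s))\ge a(v_k)+(2-3s)\langle\xi_k,w_k\rangle+3s\langle\xi_k,w_{k+1}\rangle\ge\tfrac32r-3\eta_k.$$
For $s\ge\frac12$, the gradient inequality at $v_{k+1}$ gives the same lower bound. After discarding finitely many terms, we have $a(z+e_k(s))>a(v_k)$ for all $k$ and $s$.

The function $\lambda\mapsto a(z+\lambda e_k(s))$ is continuous and convex on $[0,1]$ and vanishes only at $0$, so it is strictly increasing. Hence there is a unique $\lambda_k(s)\in(0,1)$ such that $\pi_k(s)=z+\lambda_k(s)e_k(s)$ satisfies
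$$a(\pi_k(s))=(1-s)a(v_k)+sa(v_{k+1}).$$
The bounded function $\lambda_k$ has a closed graph, so it is continuous. Also $\lambda_k(0)=\lambda_k(1)=\frac13$. Thus $\pi_k$ is a path in $C$ from $v_k$ to $v_{k+1}$. Since $w_k\rightharpoonup0$, we have $\pi_k(s_k)\rightharpoonup z$ for every choice of $s_k\in[0,1]$.

Subdivide $\pi_k$ into finitely many steps of norm at most $1/k$, and list all the subdivision points in order. We obtain $\{y_j\}\subset C$ and $1=j_1<j_2<\cdots$ such that
$$y_{j_k}=v_k,\qquad y_j\rightharpoonup z,\qquad\|y_{j+1}-y_j\|\to0,\qquad a(y_j)>a(y_{j+1})>r.\tag{20}$$

*Step 4.* We construct an orbit that waits at each $v_k$ until the weights are small enough and then moves to $v_{k+1}$.

Choose disjoint open intervals $I_j\ni a(y_j)$, with $I_1$ unbounded above. Put $\alpha_0=1$. Since $0<\alpha_n\to0$, we can choose positive integers $\tau_k$ such that

1. $\tau_{k+1}>\tau_k+j_{k+1}-j_k$;
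2. $\alpha_{\tau_k}<\alpha_n$ for $0\le n<\tau_k$;
3. $a(\alpha_nu+(1-\alpha_n)y_j)\in I_j$ whenever $n\ge\tau_k$ and $j\le j_{k+1}$.

Let $j(n)=1$ for $0\le n\le\tau_1$, and $j(n)=\min\{j_k+n-\tau_k,\ j_{k+1}\}$ for $\tau_k\le n\le\tau_{k+1}$. Thus $j(n)$ increases by steps of $0$ or $1$, only the values $j_k$ are repeated, and $j_k$ occurs for the last time at $n=\tau_k$. Define
$$x_{n+1}=\alpha_nu+(1-\alpha_n)y_{j(n)},\qquad n\ge0.\tag{21}$$
Then $x_1=u$. By property 3, and by (18) when $n\le\tau_1$, we have $a(x_{n+1})\in I_{j(n)}$ for all $n\ge0$.

We check the hypotheses of Lemma 7 for the pairs $(x_n,y_{j(n)})$, $n\ge1$. By (20), $x_n\rightharpoonup z$ and $\|x_n-y_{j(n)}\|\to0$. The inequality $a(x_{n+1})>a(y_{j(n+1)})$ follows from (18) if $j(n+1)=j(n)$, and from the ordering of the intervals otherwise.

Finally, suppose that $x_{m+1}=x_{n+1}$ with $0\le m<n$. The intervals are disjoint, so $j(m)=j(n)=j_k$ for some $k$. By (18), $u\ne v_k$, and hence $\alpha_m=\alpha_n$. Property 2 excludes $n=\tau_k$. So $n<\tau_k$ and $j(m+1)=j(n+1)=j_k$, as required.

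Lemma 7 gives a mapping $T$ as in (c) with $Tx_n=y_{j(n)}$. By (21), $\{x_n\}$ is the sequence (5) started at $u$. Since $x_n\rightharpoonup z$ and $a(x_n)>r$, it has no strongly convergent subsequence. □

*Remark 11.* Condition (a) does not involve the weights. So, where (c) fails by Theorem 10, no other choice of weights satisfying (6) restores convergence for all mappings. We do not claim (c)⇒(a) for arbitrary $C$.

Condition (H) holds whenever $\limsup_kD(u,z_k)\ge d$ for every approximating sequence contained in a ball. This observation gives two corollaries.

**Corollary 12.** *In Theorem 9, condition* (H) *holds if $\widehat F(T_i)=F(T_i)$ for each $i$ and $D(u,\cdot)$ is weakly sequentially lower semicontinuous on $C$.*

*Proof.* By the Eberlein–Šmulian theorem, an approximating sequence in a ball has a weakly convergent subsequence. Its limit $z$ lies in $\mathcal F$, so $\limsup_kD(u,z_k)\ge D(u,z)\ge d$. □

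The second corollary uses the dual condition on which the argument of [9] relies. Thus Theorem 9 also contains the result obtainable by conjugation.

**Corollary 13.** *Assume* (B), *with $\nabla f$ bounded and uniformly continuous on bounded subsets of $C$. Let $T_1,\dots,T_N$ be right $D_f$-strongly nonexpansive with $\mathcal F\ne\emptyset$. Suppose that $\xi\in\nabla f(F(T_i))$ whenever $\{v_k\}\subset C$ is bounded, $\|v_k-T_iv_k\|\to0$, and $\nabla f(v_k)\rightharpoonup\xi$. Then (5) converges uniformly to $\bar u$ for every $u\in C$.*

*Proof.* Let $\{z_k\}$ be a bounded approximating sequence. We may assume that $\nabla f(z_k)\rightharpoonup\xi$. By uniform continuity, $\xi\in\nabla f(F(T_i))$ for every $i$. Since $\nabla f$ is injective on $C$, we have $\xi=\nabla f(q)$ with $q\in\mathcal F$. Now
$$D_f(u,z_k)=f(u)+f^*(\nabla f(z_k))-\langle\nabla f(z_k),u\rangle,$$
and $f^*$ is weakly lower semicontinuous. Hence $\liminf_kD_f(u,z_k)\ge D_f(u,q)\ge d$. □

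## 4. Applications

### 4.1. Anchors in Lebesgue Spaces

Let $E=L^p[0,1]$, $1<p<\infty$, with positive cone $L^p_+$, and let $f(x)=\|x\|_p^p/p$. As $E$ is uniformly convex and uniformly smooth, $f$ is a cofinite Legendre function that is bounded, uniformly Fréchet differentiable, and totally convex on bounded sets (see [14]). Its gradient is $\nabla f(x)=|x|^{p-1}\operatorname{sgn}x$.

**Theorem 14.** *Let $C\subset L^p[0,1]$ be closed and convex, and let $u\in C$.*

(i) *Statement* (b) *of Theorem 10 holds if $u=0$, or if $p=2$, or if $p<2$ and $C\subset L^p_+$.*

(ii) *Statement* (c) *of Theorem 10 fails for every $u\neq0$ if $p\ne2$ and $C=L^p[0,1]$, or if $p>2$ and $C=L^p_+$.*

*Proof.* (i) We have $h_u(x)=\|x\|_p^p+\psi(x)$, where $\psi(x)=-\int_0^1u|x|^{p-1}\operatorname{sgn}x$. In each of the three cases, $\psi$ is continuous and convex on $C$, hence weakly lower semicontinuous. So $z_k\rightharpoonup z$ and $\limsup_kh_u(z_k)\le h_u(z)$ imply $\limsup_k\|z_k\|_p\le\|z\|_p$. Uniform convexity gives $z_k\to z$, and Theorem 10 applies.

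(ii) For bounded measurable $\theta$,
$$h_u(\theta u)=\int_0^1|u|^pG(\theta),\qquad G(t)=|t|^p-|t|^{p-1}\operatorname{sgn}t.$$
For $t\neq0$ we have $G''(t)=(p-1)|t|^{p-2}\big(p-(p-2)/t\big)$. This is negative strictly between $0$ and $(p-2)/p$.

Let $c=(p-2)/(2p)$, let $\varepsilon_k$ be the Rademacher functions, and put
$$z=cu,\qquad z_k=c\,(1+\varepsilon_k/4)\,u.$$
Then $z_k\rightharpoonup z$ and $\|z_k-z\|_p=|c|\,\|u\|_p/4>0$. By strict concavity,
$$\lim_{k\to\infty}h_u(z_k)=\frac{G(3c/4)+G(5c/4)}2\,\|u\|_p^p<G(c)\|u\|_p^p=h_u(z).$$
In both cases $z$, $z_k$, and $z+4(z_k-z)=c(1+\varepsilon_k)u$ belong to $C$. So (a) is violated by a sequence satisfying (16). □

Part (ii) provides counterexamples to [9, Theorem 11] as stated, each with a single continuous mapping. Part (i) gives convergence in cases where $\nabla f$ is not weakly sequentially continuous.

### 4.2. Relative Entropy and Log-Convex Feasibility Problems

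Lemma 4 and Corollary 12 immediately give the following result in $L^1(\mu)$.

**Theorem 15.** *Let $C\subset\mathcal P$ be closed and convex. Let $T_1,\dots,T_N:C\to C$ be right $\mathrm{KL}$-strongly nonexpansive with $\widehat F(T_i)=F(T_i)$, and let $u\in C$ satisfy $\mathrm{KL}(u,\mathcal F)<\infty$. Then (5) converges uniformly to the minimizer $\bar u$ of $\mathrm{KL}(u,\cdot)$ over $\mathcal F$. In particular, $\mathrm{KL}(x_n,\bar u)\to0$ and $\|x_n-\bar u\|_1\to0$ when $x_1=u$.*

Forward information projections onto intersections of convex sets have been approximated by Dykstra-type procedures (see Bhattacharya [15]). We now treat reverse projections and log-convex sets. The sets are not assumed to be convex or weakly closed, so we verify (H) directly.

**Theorem 16.** *Let $K_1,\dots,K_N\subset\mathcal P$ be norm closed and log-convex, let $K=\bigcap_iK_i$, and let $u\in\mathcal P$ satisfy $\mathrm{KL}(u,K)<\infty$. Then the sequence*
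$$x_1=u,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)P_{K_N}\cdots P_{K_1}x_n\tag{22}$$
*is well defined, $\mathrm{KL}(x_n,P_Ku)\to0$, and $\|x_n-P_Ku\|_1\to0$.*

*Proof.* Take $C=\mathcal P$ and $D=\mathrm{KL}$, and fix $q_0\in K$. Let $T_ix=P_{K_i}x$ if $\mathrm{KL}(x,K_i)<\infty$, and $T_ix=q_0$ otherwise. By (11), $T_i$ is right $D$-strongly nonexpansive with $F(T_i)=K_i$. Thus $\mathcal F=K$ and $\bar u=P_Ku$. By (11) and (13), the iterates and the intermediate projections stay in $B(\bar u,d)$. So the second case in the definition of $T_i$ never occurs along the orbit, and (22) is well defined.

Put $\rho(y)=\max_i\operatorname{dist}(y,K_i)$, with distances in $L^1(\mu)$, and let
$$d_*=\lim_{\eta\downarrow0}\ \inf\{D(u,y):y\in\mathcal P,\ \rho(y)\le\eta\}\le d.$$
Every approximating sequence has $\rho(z_k)\to0$, and hence $\liminf_kD(u,z_k)\ge d_*$. So (H) follows once we show that $d_*=d$. For this we adapt the geometric-mean argument of [12] to approximately feasible points.

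Choose $y_k\in\mathcal P$ with $\rho(y_k)\to0$ and $D(u,y_k)\to d_*$, all these divergences being finite. Each $y_k$ is positive almost everywhere on $\{u>0\}$, so $c_{kl}=\int\sqrt{y_ky_l}\,d\mu\in(0,1]$. For $y_{kl}=\sqrt{y_ky_l}/c_{kl}$ we have
$$0\le D(u,y_{kl})=\tfrac12D(u,y_k)+\tfrac12D(u,y_l)+\log c_{kl}.\tag{23}$$
In particular, $\inf_{k,l}c_{kl}>0$.

Choose $y_k^i\in K_i$ with $\|y_k^i-y_k\|_1\to0$. By the Cauchy–Schwarz inequality,
$$\Big\|\sqrt{y_k^iy_l^i}-\sqrt{y_ky_l}\Big\|_1\le\|y_k^i-y_k\|_1^{1/2}+\|y_l^i-y_l\|_1^{1/2}.$$
For large $k,l$, the normalization of $\sqrt{y_k^iy_l^i}$ is therefore defined, and it belongs to $K_i$. Its distance from $y_{kl}$ tends to zero. Hence $\rho(y_{kl})\to0$ as $k,l\to\infty$, and $\liminf_{k,l}D(u,y_{kl})\ge d_*$.

Now (23) gives $c_{kl}\to1$, so
$$\|y_k-y_l\|_1\le2\|\sqrt{y_k}-\sqrt{y_l}\|_2=2\sqrt{2-2c_{kl}}\to0.$$
Thus $\{y_k\}$ converges in norm to some $y$, and $y\in K$ because each $K_i$ is closed. By lower semicontinuity, $d\le D(u,y)\le d_*$. Theorem 9 completes the proof. □

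*Remark 17.* Theorem 10 corrects [9, Theorem 11]. For $C=E$ it identifies exactly the anchors for which that statement holds. Its sufficiency part removes the cofiniteness, full-domain, boundedness, and uniform Fréchet differentiability assumptions, and it strengthens the conclusion to uniform convergence. Theorems 15 and 16 also dispense with reflexivity and interior points, which the conjugation method of [4, 9] requires.
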